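# Optimal Safe Control Is Uncomputable for Nested CPCTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning seeks a policy of maximal reward among those that satisfy a safety specification. Shielding has recently been proposed for this task when the specification is written in CPCTL, a safety logic whose probabilistic operators can be nested. We determine when the task can be solved exactly. Without nesting, an optimal safe policy can be computed. With the simplest nested formula, $\mathbb P_{\ge q}(\mathbf G\,\mathbb P_{\ge p}(\mathbf G\,\neg\mathit{unsafe}))$, it cannot, for any rational thresholds and discount factor in $(0,1)$. It is undecidable whether a given safe policy is optimal, and there is a finite Markov decision process in which optimal safe policies exist but none is computable. Both results hold although the model is known and a perfectly safe policy is available. The proof also shows that optimal stopping of a finite Markov chain, by non-randomized rules under a bound on the probability of stopping, is undecidable.

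## 1 Introduction

**Optimal Control under Nested Constraints.** A bound on the overall probability of failure says little about the situations that an agent may enter along the way. A nested constraint says more. The formula

$$\Phi_{p,q}=\mathbb P_{\ge q}\big(\mathbf G\,\mathbb P_{\ge p}(\mathbf G\,\neg\mathit{unsafe})\big)$$

requires that, with probability at least $q$, the agent's chance of remaining safe never falls below $p$.

Ohlmann, Hamel-De le Court, and Belardinelli (2025) introduced Continuing PCTL (CPCTL) to express such requirements. They gave a synthesis procedure that is complete under a strict feasibility condition, the generalized Slater assumption. Hamel-De le Court, Ohlmann, and Belardinelli (2026) then added a discounted reward. Their algorithm SC² is specified to return a policy that is optimal among all safe policies, and their experiments use $\Phi_{0.6,\,0.5}$ and $\Phi_{0.6,\,0.9}$.

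However, SC² requires the exact solution of an augmented process with uncountably many states and actions. This leaves open whether an optimal safe policy can be computed at all.

**Main Contribution.** We show that nesting is exactly what makes the problem unsolvable.

1. For $\Phi_{p,q}$, it is undecidable whether a given safe policy is optimal. Moreover, on one fixed finite Markov decision process (MDP), no optimal policy is computable. This holds for all rational $p,q\in(0,1)$, and it holds under the generalized Slater assumption (Theorem 1).
2. For every CPCTL formula without nesting, an optimal policy with finite memory can be computed (Theorem 4).

Thus no effective procedure meets the specification of SC², even for the formulas on which it was evaluated. This concerns its optimality guarantee and leaves its safety guarantee untouched.

The difficulty comes from a problem that involves no logic: stopping a finite Markov chain so as to maximize a discounted payoff, subject to a bound on the probability of stopping. We prove that this problem is undecidable for non-randomized stopping rules (Theorem 3).

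### 1.1 Related Work

**Flat Constraints.** Conjunctions of probability bounds can be decided by linear programming (Etessami et al. 2008). For constrained MDPs with several discount factors, Feinberg and Shwartz (1995) obtain optimal policies that are eventually stationary. Our positive result adapts their idea to undiscounted constraints and adds a termination test.

With deterministic policies, multi-objective discounted problems (Chatterjee, Forejt, and Wojtczak 2013) lead to the target discounted-sum problem (Boker, Henzinger, and Otop 2015). That problem remains open (Bertrand et al. 2026), and our results do not depend on it.

**Constraints at Every History.** Zhang, Cheng, and Conitzer (2022) require an expected continuation value to be nonnegative after every history. They give an exact algorithm for finite horizons and an approximation algorithm for discounted ones. They also observe that deterministic policies can encode a finite knapsack problem. Gan and Mandal (2026) give approximation results for related constraints. These constraints are convex. In contrast, $\Phi_{p,q}$ lets the policy choose where the inner bound fails, and our proof exploits that choice.

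**Undecidability for PCTL.** Synthesis is undecidable for PCTL objectives (Brázdil et al. 2006) and for window formulas with linear comparisons (Bordais et al. 2022). Those reductions use constructs outside CPCTL and make feasibility undecidable. We use two operators and one atomic proposition, and feasibility is trivial in our instances.

**Ideas Used in the Reductions.** Boker and Hefetz (2023) store counters in the accumulated discounts of automata. We likewise store information in discounts, here in the relative discounts of equally likely histories. We also use queue and counter machines (Minsky 1967), complementary counters (Lipton 1976), and recursively inseparable sets (Kleene 1952).

## 2 Preliminaries

This section fixes the models and the logic. Policies and satisfaction are those of Hamel-De le Court, Ohlmann, and Belardinelli (2026).

### 2.1 Decision Processes and Policies

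An MDP $\mathcal M$ has finitely many labeled states, an initial state $s_0$, finitely many actions at each state, rational transition probabilities $P(s'|s,a)$, and rational rewards $R(s,a)$.

A *policy* $\pi$ maps each history $s_0a_0\dots a_{n-1}s_n$ to a distribution over the actions of $s_n$. It induces a Markov chain $\mathcal M_\pi$ whose states are histories. For a rational discount factor $\gamma\in(0,1)$, its reward is

$$\mathcal R(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

A policy is *computable* if a Turing machine, given a history and a rational $\varepsilon>0$, returns its action probabilities to within $\varepsilon$.

### 2.2 Specifications

CPCTL formulas are generated by

$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\mathbb P_{\ge q}(\Phi\,\mathbf{W_c}\,\Phi),$$

where $a$ is an atomic proposition, $\top$ or $\bot$, and $q\in[0,1]$ is rational. A path satisfies $\Phi_1\mathbf{W_c}\Phi_2$ if $\Phi_1$ holds forever, or holds up to and including a position where $\Phi_2$ holds. We write $\mathbf G\,\Phi$ for $\Phi\,\mathbf{W_c}\,\bot$.

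All operators are evaluated in $\mathcal M_\pi$. An inner operator therefore refers to the conditional probability, under the same policy, given the current history. A policy is *safe* for $\Phi$ if $\Phi$ holds at the history $s_0$.

The *shape* of a formula is the forest formed by its probabilistic operators under nesting. A formula is *flat* if this forest has no edge.

## 3 Nested Avoidance: From Programs to Policies

We first state the main theorem. We then develop the simulation on which both of its parts rest.

### 3.1 Problem Statement

**Definition 1 (Optimal safe control).** Given $\mathcal M$, $\gamma$ and $\Phi$, let $\mathrm{OPT}$ be the supremum of $\mathcal R(\pi)$ over safe policies. A policy is *optimal* if it is safe and attains $\mathrm{OPT}$.

**Theorem 1 (Unsolvability under nesting).** *Fix rational $p,q,\gamma\in(0,1)$, and let the specification be $\Phi_{p,q}$.*

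*(i) Given an MDP and a safe memoryless deterministic policy, it is undecidable whether that policy is optimal. In particular, it is undecidable whether $\mathrm{OPT}$ exceeds a given rational number.*

*(ii) There is an MDP that has optimal policies, none of which is computable.*

*In both parts, the MDPs have a policy that avoids unsafe states with probability one, and every path contains at most two decisions.*

The idea is as follows. Consider a state where the best possible chance of remaining safe is exactly $p$. Any positive probability of a risky action falsifies the inner formula there, and so incurs a fixed charge against the outer constraint. The agent thus faces a knapsack problem whose items are histories.

The price of an item depends on its probability, while its value also depends on its date. We choose a budget that pays for one item at each scale of probability. Differences between the dates of equally likely histories then serve as the memory of a program.

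From now on, fix $p,q,\gamma$ and an integer $U\ge2$ such that $g:=\gamma^U\le1/8$.

### 3.2 Token Programs

**Definition 2 (Token program).** A token program $\mathcal T$ has finitely many control states, one of which is initial, and a finite set $\mathcal K$ of *kinds*. Each kind $X$ has a *pace* $s(X)\in\{1,\dots,7\}$. Each control state has a nonempty finite set of *moves*. A move specifies:

- a set of kinds to consume and a set of kinds to create;
- a pace $s\in\{1,\dots,7\}$;
- whether it carries a *bonus*;
- the next control state.

A *configuration* consists of a control state and a finite multiset of tokens, initially empty. Each token has a kind and an integer *lag*. A move is enabled if, for each kind that it consumes, there is a token of that kind with lag $0$. Executing a move of pace $s$ has three effects, in this order:

1. One token of lag $0$ is removed for each consumed kind.
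2. One token of lag $0$ is added for each created kind.
3. The lag of every token of kind $X$ changes by $s(X)-s$.

A *run* is a finite or infinite sequence of enabled moves from the initial configuration. The program is *orderly* if no reachable configuration contains a negative lag.

Choose $d\ge1$ such that each control state has at most $2^d$ moves. Name its moves by the words in $\{0,1\}^d$, with repetitions if necessary. Set

$$\ell=d+|\mathcal K|+1,\qquad b=|\mathcal K|+4,\qquad \rho=\frac1{2b}\le\frac18,\qquad \beta=\sum_{n\ge1}\rho^n.$$

The *payoff* of a run whose moves have paces $s_1,s_2,\dots$ is

$$\sum_{j\,:\,\text{move } j\text{ carries a bonus}}\rho^{j\ell}\,g^{\,j\ell+\sum_{i<j}(s_i-1)}.\tag{1}$$

Let $\mathrm{val}(\mathcal T)\ge0$ be the supremum of the payoffs of all runs.

### 3.3 From Programs to Stopping Plans

We associate with $\mathcal T$ an infinite tree in which every vertex has $b$ children. The depth $n(x)$ of a vertex is called its *generation*. The generations $n\ge1$ are grouped into *rounds* of $\ell$ consecutive *slots*. A round consists of $d$ choice slots, one test slot for each kind, and one closing slot.

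**Vertices.** Every vertex other than the root is a *leader*, a *token* or a *filler*.

- A leader records a control state, its slot, and the bits chosen so far in its round. After the choice slots, these bits name a move. Leaders of the first round carry the initial control state.
- The root and each leader have either one leader child, called a *single*, or two, called *twins*. There is a single exactly when the child's slot is the test slot of a kind consumed by the chosen move.
- Twins are marked $0$ and $1$. In a choice slot, the mark is the chosen bit. In other slots it has no effect.
- A leader in a closing slot passes the next control state to its leader children. It also has one token child for each kind created by the move.
- A token records its kind and slot, and has one token child of the same kind. It is *ripe* in the test slot of its kind.
- All remaining children are fillers, including all children of fillers.

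**Dates.** Each edge has a delay. An edge into a filler has delay $7$. An edge from a closing slot into a token of kind $X$ has delay $s(X)$. An edge from a closing slot into a leader has delay equal to the pace of the move just completed. All other edges have delay $1$.

The *date* $t(x)$ is the total delay from the root to $x$, and the *weight* of $x$ is

$$\omega(x)=\rho^{n(x)}g^{t(x)}.$$

**Prizes and fees.** The *prize* $v(x)$ is $4$ for a twin, $2$ for a ripe token, and $1$ otherwise. The *fee* $\varphi(x)$ is $2$ for a leader, except that it is $3/2$ in the closing slot of a move with a bonus. All other vertices have fee $0$.

There are finitely many *types* of vertices. The type of a vertex determines its prize, its fee, and the types and delays of its children. Generation $n$ satisfies $\sum_x\rho^{n(x)}=2^{-n}$, so all sums below converge absolutely.

**Definition 3 (Plan).** A plan is a set $H$ of vertices, none of which is a strict ancestor of another. A vertex is *living* if it has no strict ancestor in $H$. We put

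$$\mathrm{mass}(H)=\sum_{x\in H}\rho^{n(x)},\qquad \mathrm{net}(H)=\sum_{x\in H}\omega(x)v(x)-\sum_{x\text{ living}}\omega(x)\varphi(x).$$

**Definition 4 (Regularity).** Suppose that the root is not in $H$ and that generations $1,\dots,n-1$ are regular. The living leaders of generation $n$ are then one single or one pair of twins, with a common date $T_n$. Generation $n$ is *regular* if it contains exactly one member of $H$, and this member is

- one of the twins, if the living leaders are twins;
- a ripe token of date $T_n$, if the living leader is a single.

The plan is *regular* if all generations $n\ge1$ are regular.

A regular plan has mass exactly $\beta$. Its surviving twins spell out a sequence of moves, and the next lemma shows that this sequence is a run.

**Lemma 1.** *Let $\mathcal T$ be orderly. Suppose that the root is not in $H$ and that generations $1,\dots,n-1$ are regular.*

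*(a) The moves of the completed rounds form a run. Its payoff is the contribution of the generations before $n$ to $\mathrm{net}(H)$.*

*(b) Every living vertex of generation $n$ has date at least $T_n$.*

*Moreover, every infinite run arises from a regular plan.*

*Proof.* Assign to a living token $x$ the lag $t(x)-T_{n(x)}$. We show by induction that, at the start of each round, the living tokens form the configuration reached by the preceding moves.

Lags do not change within a round. A regular generation with a single removes a token of the required kind and of lag $0$. No other regular generation removes a token. Hence the move of a completed round was enabled. The closing slot adds the created tokens, and the delays of its outgoing edges perform the update of Definition 2. This proves the induction step. Conversely, every enabled move can be carried out by regular generations, which gives the last assertion.

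In a regular generation, the prize equals the total fee, except in the closing slot of a move with a bonus. There the difference is $4-3=1$, and its weight is the corresponding term of (1). This proves (a).

Part (b) holds for leaders by definition, and for tokens because $\mathcal T$ is orderly. It follows for fillers by induction, since no edge has delay greater than $7$. □

We now show that irregular plans gain nothing. For use in Section 3.4, we allow some extra budget $\delta$. We also allow a subset $H'$ of vertices that are charged twice and earn one extra unit.

**Lemma 2 (The first irregularity is never recovered).** *Let $\mathcal T$ be orderly, let $H$ be a plan, and let $H'\subseteq H$ and $\delta\ge0$ satisfy $\mathrm{mass}(H)+\mathrm{mass}(H')\le\beta+\delta$. Then*

$$\mathrm{net}(H)+\sum_{x\in H'}\omega(x)\le\mathrm{val}(\mathcal T)+14\delta.\tag{2}$$

*If $\delta=0$, the inequality is strict unless $H$ is regular and $H'=\emptyset$.*

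*Proof.* If $H$ is regular and $H'=\emptyset$, apply Lemma 1. If the root is in $H$, the left side is at most $2$, while $\delta\ge1-\beta\ge6/7$.

Otherwise, let $n\ge1$ be the first generation that is irregular or meets $H'$. By Lemma 1, earlier generations contribute at most $\mathrm{val}(\mathcal T)$ to the left side. They use mass $\rho+\dots+\rho^{n-1}$. The mass $m$ used from generation $n$ on, counting $H'$ twice, therefore satisfies

$$m\le\frac{\rho^n}{1-\rho}+\delta\le\frac87\rho^n+\delta.$$

A member $x$ of $H$ earns at most $4g^{t(x)}$ per unit of mass that it uses. If $\delta>\rho^n/2$, the generations from $n$ on contribute at most $4m\le14\delta$, as required.

Suppose that $\delta\le\rho^n/2$. Then $m<2\rho^n$. Hence generation $n$ contains at most one member of $H$ and no member of $H'$. In particular, it is irregular. We measure its contribution in units of $\rho^ng^{T_n}$, using Lemma 1(b).

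- If the living leaders are twins, their fees total at least $3$. Neither is in $H$, so the prize collected is at most $2$.
- If the living leader is a single, its fee is $2$. A member of $H$ either has prize $1$ or is a ripe token of date at least $T_n+1$. It yields at most $\max(1,2g)=1$.

Generation $n$ thus contributes at most $-\rho^ng^{T_n}$.

Every later member of $H$ descends from a living vertex of generation $n$, so its date is at least $T_n+1$. Later generations therefore contribute at most

$$4g^{T_n+1}m<\rho^ng^{T_n}.$$

The total contribution from generation $n$ on is negative, which proves both claims. □

### 3.4 From Stopping Plans to Safe Policies

We first absorb the fees into the prizes. Write $z\succ x$ when $z$ is a strict descendant of $x$, and define

$$r(x)=v(x)+\sum_{z\succ x}\frac{\omega(z)}{\omega(x)}\varphi(z),\qquad Z=\sum_z\omega(z)\varphi(z).$$

The number $r(x)$ depends only on the type of $x$. These numbers and $Z$ are rational, and they can be computed from a linear system over the types. Since $\sum_{z\succ x}\rho^{n(z)-n(x)}=1$, we have $1\le r(x)\le4+2g<5$. Every plan satisfies

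$$\sum_{x\in H}\omega(x)r(x)=Z+\mathrm{net}(H).\tag{3}$$

**Definition 5 (The MDP $\mathcal M_{\mathcal T}$).** Put $\alpha=(1-p)/2$. There are two absorbing states, *good* and *bad*, and only *bad* is labeled *unsafe*. The other states are listed below. Any unassigned probability goes to *bad*, and any unspecified reward is $0$.

- **Nodes.** For each type $i$, the state $\mathit{node}_i$ has one action. It leads to $\mathit{item}_i$ with probability $\alpha$, to *good* with probability $p(1-\alpha)/2$, and to each of $b$ corridors with probability $\rho$. These probabilities sum to $1-p(1-p)/4$.
- **Corridors.** Each child position of each type has its own corridor. If the child has type $j$ and delay $e$, the corridor is a deterministic path of $Ue-1\ge1$ states leading to $\mathit{node}_j$.
- **Items.** The state $\mathit{item}_i$ has two actions. The action *keep* leads to *good* with probability $p$. The action *take* earns the reward $r$ of type $i$ and leads to *bad*.
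- **A low state.** The state *low* has one action, which leads to *good* with a probability $p'<p$.
- **The initial state.** The action *abort* earns $-15/p$ and leads to *good*. The action *enter* leads to the node of the root with probability $\sigma$, to *good* with probability $\sigma'=q-\sigma\big(p+\alpha p(1-\beta)\big)$, and otherwise to *low*.

We choose rationals $\sigma>0$ and $p'<p$ such that these probabilities are valid and

$$\sigma'+(1-\sigma-\sigma')p'\ge p.\tag{4}$$

This is possible because the left side tends to $q+(1-q)p>p$ as $\sigma\to0$ and $p'\to p$.

Aborting avoids *unsafe* surely, and each path contains at most two decisions. Histories ending in a node correspond bijectively to vertices of the tree, and so do histories ending in an item. A policy is therefore described by its probability $\eta$ of aborting and by its probability $f(x)$ of taking the item of each vertex $x$.

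After *enter*, the item of $x$ is reached at step $2+Ut(x)$, with probability $\sigma\alpha\rho^{n(x)}$. With $\kappa=\sigma\alpha\gamma^2$, this gives

$$\mathcal R(\pi)=-\frac{15\eta}{p}+(1-\eta)\,\kappa\sum_x\omega(x)f(x)r(x).\tag{5}$$

For a plan $H$, let $\pi_H$ be the policy with $\eta=0$ and $f=\mathbf 1_H$.

**Theorem 2 (Simulation).** *Let $\mathcal T$ be orderly, and suppose that an infinite run attains $\mathrm{val}(\mathcal T)$. In $\mathcal M_{\mathcal T}$ with specification $\Phi_{p,q}$, the following hold.*

*(a) If $H$ is a regular plan whose run has payoff $y$, then $\pi_H$ is safe and has reward $\kappa(Z+y)$.*

*(b) $\mathrm{OPT}=\kappa(Z+\mathrm{val}(\mathcal T))$. The optimal policies are exactly the policies $\pi_H$ for which $H$ is regular and its run has payoff $\mathrm{val}(\mathcal T)$.*

*Proof.* Fix a policy $(\eta,f)$, and write $\Theta=\mathbb P_{\ge p}(\mathbf G\,\neg\mathit{unsafe})$. Sums over $x'$ range over the children of $x$.

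*The inner operator.* Let

$$F(x)=f(x)+\sum_{z\succ x}\rho^{n(z)-n(x)}f(z).$$

Then $F(x)=f(x)+\rho\sum_{x'}F(x')$ and $0\le F(x)-f(x)\le1$. The probability $X(x)$ of remaining safe from the node of $x$ satisfies

$$X(x)=\alpha p(1-f(x))+\frac{p(1-\alpha)}2+\rho\sum_{x'}X(x').$$

Since $b\rho=1/2$, this recursion has a unique bounded solution. Substitution shows that it is

$$X(x)=p+\alpha p(1-F(x)).$$

Thus $\Theta$ holds at the node of $x$, and in the corridor leading to it, exactly when $F(x)\le1$. It holds at the item of $x$ exactly when $f(x)=0$. It holds at *good*, fails at *bad* and *low*, and holds at the initial state by (4).

*The outer operator.* Write the probability of $\mathbf G\,\Theta$ from the node of $x$ as $p+\alpha p(1-D(x))$. This probability is at most $X(x)$, so $D(x)\ge0$. The description of $\Theta$ gives

$$D(x)=\begin{cases}1+1/\alpha&\text{if }F(x)>1,\\ \mathbf 1[f(x)>0]+\rho\sum_{x'}D(x')&\text{otherwise.}\end{cases}$$

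From the initial state, the probability of $\mathbf G\,\Theta$ is

$$\eta+(1-\eta)\big(q-\sigma\alpha p\,(D(\mathrm{root})-\beta)\big).$$

Hence the policy is safe if and only if

$$(1-\eta)\,\sigma\alpha p\,(D(\mathrm{root})-\beta)\le\eta(1-q).\tag{6}$$

Let $H$ be the set of vertices $x$ with $f(x)>0$ whose strict ancestors all have $f=0$. Let $H'=\{x\in H:F(x)>1\}$. Because $f(x)=0$ implies $F(x)\le1$, we can unfold the recursion for $D$ down to $H$. The remainder at generation $n$ is $O(2^{-n})$, so

$$D(\mathrm{root})=\sum_{x\in H}\rho^{n(x)}D(x)\ge\mathrm{mass}(H)+\mathrm{mass}(H').\tag{7}$$

For a policy $\pi_H$, we have $F=D=1$ on $H$, and so $D(\mathrm{root})=\mathrm{mass}(H)$. Part (a) now follows from (6), (5), (3) and Lemma 1.

*The reward.* For $x\in H$, the subtree rooted at $x$ contributes at most

$$\omega(x)\big(f(x)r(x)+5g(F(x)-f(x))\big)$$

to the sum in (5). Recall that $5g<1\le r(x)$.

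If $x\notin H'$, then $F(x)\le1$, and the contribution is at most $\omega(x)r(x)$. Equality requires $f(x)=1$, which forces $f=0$ below $x$. If $x\in H'$, the contribution is at most $\omega(x)(r(x)+1)$.

Put $\delta=\max(0,D(\mathrm{root})-\beta)$. By (3), (7) and Lemma 2,

$$\sum_x\omega(x)f(x)r(x)\le Z+\mathrm{net}(H)+\sum_{x\in H'}\omega(x)\le Z+\mathrm{val}(\mathcal T)+14\delta.\tag{8}$$

For a safe policy, (6) gives $(1-\eta)\kappa\delta\le\eta/p$. Substituting in (5) yields

$$\mathcal R(\pi)\le\kappa(Z+\mathrm{val}(\mathcal T))-\eta/p.$$

By (a) and Lemma 1, the value $\kappa(Z+\mathrm{val}(\mathcal T))$ is attained.

An optimal policy must therefore have $\eta=0$, hence $\delta=0$, and equality throughout (8). By Lemma 2, $H$ is regular and $H'=\emptyset$. The run of $H$ has payoff $\mathrm{net}(H)=\mathrm{val}(\mathcal T)$, and equality in the first step of (8) gives $f=\mathbf 1_H$. □

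## 4 The Impossibility Results

We apply Theorem 2 to two token programs, one for each part of Theorem 1. The same programs then settle the stopping problem.

### 4.1 Undecidability of Optimality

A *doubling machine* has a finite set $E$ of states, a finite alphabet $\Sigma$, an initial state $e_1$, an initial letter $w_1$, a halting state, and a map $\mathrm{step}:E\times\Sigma\to E\times\Sigma^2$. It generates states and letters by

$$(e_{k+1},\,w_{2k}w_{2k+1})=\mathrm{step}(e_k,w_k),\qquad k\ge1.$$

It *halts* if some $e_k$ is the halting state.

Halting is undecidable. Indeed, a deterministic queue machine that removes one letter and appends at most two at each step can simulate a Turing machine. Its queue holds the current configuration, and one pass through the queue performs one step. Pad each appended word to length two with a new letter $\#$. On reading $\#$, keep the state and append $\#\#$. The result is a doubling machine with the same halting behavior.

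The following program writes a word twice, and then reads the two copies at different speeds.

**Definition 6 (The program of a doubling machine).** For each $c\in\Sigma$, there is a kind $A_c$ of pace $4$ and a kind $B_c$ of pace $5$. The initial control state is *write*. The moves are:

| Control state | Effect | Pace | Next state |
|---|---|---|---|
| *write* | create $A_c$ and $B_c$, for any $c$ | 1 | *write* or *turn* |
| *turn* | none | 7 | $\mathit{odd}(e_1,w_1)$ |
| $\mathit{odd}(e,c)$ | consume $A_c$ | 7 | $\mathit{even}(e)$ |
| $\mathit{even}(e)$, $e$ not halting | for any $c$, with $\mathrm{step}(e,c)=(e',c_0c_1)$, consume $B_c$ and $A_{c_0}$ | 7 | $\mathit{odd}(e',c_1)$ |
| $\mathit{even}(e)$, $e$ halting | bonus | 1 | *idle* |
| *idle* | none | 1 | *idle* |

**Lemma 3.** *This program is orderly, and an infinite run attains its value. The value is positive if and only if the machine halts.*

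*Proof.* Moves of pace $1$ only increase lags. Consider a run that reaches *turn* after writing the letters $u_N,\dots,u_1$, in this order. Call the two tokens that carry $u_k$ the $A$-token and the $B$-token of index $k$. At *turn*, their lags are $3k$ and $4k$.

Number the moves of pace $7$ from $0$. Just before move $m$, the two lags are

$$3(k-m)\qquad\text{and}\qquad 2(2k-m).$$

Each move $m\ge1$ consumes an $A$-token, which must have index $m$. Each even move $m\ge2$ consumes a $B$-token, which must have index $m/2$. Thus every token is consumed before its lag would become negative, and the program is orderly.

We claim that executing move $m\ge1$ requires $u_m=w_m$, and that the control state after move $2k-1$ is $\mathit{even}(e_k)$. This holds for move $1$. At move $2k$, the $B$-token forces $c=u_k$, which equals $w_k$ by induction. Moves $2k$ and $2k+1$ therefore demand the letters $w_{2k}$ and $w_{2k+1}$, and they lead to $\mathit{even}(e_{k+1})$. This proves the claim. In particular, a bonus is possible only if the machine halts.

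Conversely, let $k$ be the least index for which $e_k$ is halting. Writing $w_{2k-1},\dots,w_1$ enables all the moves needed to reach the bonus.

If the value is $0$, a run that writes forever attains it. Otherwise, each run has at most one bonus, the terms of (1) tend uniformly to zero, and there are finitely many runs of each length. So some run attains the value, and it can be continued forever in *idle*. □

*Proof of Theorem 1(i).* Name the moves so that the word $0\dots0$ at *write* denotes a move back to *write*. Let $H_0$ consist of the twins marked $1$ that have no such twin as a strict ancestor. This plan is regular, and its run writes forever.

Add to each type one bit recording whether some strict ancestor is a twin marked $1$. This does not change the tree, and it makes $\pi_{H_0}$ memoryless. By Theorem 2, this policy is safe and has reward $\kappa Z$. By Theorem 2 and Lemma 3, it is optimal if and only if the machine does not halt. The MDP, the policy and the rational number $\kappa Z$ are all computable from the machine. □

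### 4.2 An MDP with No Computable Optimal Policy

There are disjoint recursively enumerable sets $I_0,I_1\subseteq\mathbb N$ such that no computable sequence of bits is $0$ on $I_0$ and $1$ on $I_1$ (Kleene 1952).

Fix a nondeterministic counter machine that works in stages. At stage $n$, it guesses and stores a bit $z_n$, and enumerates $I_0$ and $I_1$ for $n$ steps. It blocks if it finds $j\le n$ with $j\in I_{1-z_j}$. This machine has infinite computations, and none of them is computable.

We take its transitions to be of three forms: $\mathrm{inc}(i)$, $\mathrm{dec}(i)$ and $\mathrm{zero}(i)$. A transition $\mathrm{dec}(i)$ requires counter $i$ to be positive, and $\mathrm{zero}(i)$ requires it to be zero. Every location has an outgoing transition, since the machine can block by decrementing a counter that is always zero.

Token programs cannot test for the absence of a token. We enforce the zero tests through a sequence of bonuses that does not depend on the computation.

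**Definition 7 (The program of the counter machine).** All paces are $1$. There are two kinds $K,K'$, and two kinds $C_i,C_i'$ for each counter. The control state can exchange the names within any of these pairs. The program runs in phases, each of which has four parts.

1. One move selects a transition from the current location of the machine.
2. Any number of *loop moves* follow. Each consumes $K$, creates $K'$, and carries a bonus. If the transition is $\mathrm{zero}(i)$, each also consumes $C_i'$ and creates $C_i$.
3. One move exchanges the names $K,K'$, and also the names $C_i,C_i'$ if the transition is $\mathrm{zero}(i)$. Using the new names, it creates $K$ and every $C_j'$.
4. One move updates the location. For $\mathrm{inc}(i)$, it consumes $C_i'$ and creates $C_i$. For $\mathrm{dec}(i)$, it consumes $C_i$ and creates $C_i'$.

Only loop moves carry a bonus.

*Proof of Theorem 1(ii).* All lags are $0$, so the program is orderly. Number the phases from $0$, and call phase $M$ *full* if it has exactly $M$ loop moves.

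Suppose that all phases before phase $M$ were full. We claim that their transitions form a valid computation. Moreover, if its counter values are $c_i$, then phase $M$ starts with the token counts

$$\#K=M,\qquad\#K'=0,\qquad\#C_i=c_i,\qquad\#C_i'=M-c_i.$$

This holds for $M=0$. Given these counts, phase $M$ has at most $M$ loop moves. For $\mathrm{zero}(i)$, it can be full exactly when $M-c_i\ge M$, that is, when $c_i=0$. The exchange of names then restores the counts of that pair. Part 3 raises $M$ by one. Part 4 is always enabled for $\mathrm{inc}(i)$, and it is enabled for $\mathrm{dec}(i)$ exactly when $c_i>0$. The claim follows by induction.

The infinite runs with only full phases thus correspond exactly to the infinite computations of the machine. Write $1$ for a move with a bonus and $0$ for any other move. All these runs have the same bonus word

$$W=\prod_{M\ge0}0\,1^M\,00.$$

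The bonus word of any other run is either a finite prefix of $W$, or has a $0$ at the first position where it differs from $W$.

A bonus at move $j$ is worth $(\rho g)^{j\ell}$, which exceeds the sum of all possible later bonuses. Hence the runs of maximal payoff are exactly the infinite runs with only full phases.

By Theorem 2, optimal policies exist, and each is $\pi_H$ for a regular plan $H$ describing such a run. Suppose that one of them is computable. For each pair of living twins, it takes one item with probability $1$ and the other with probability $0$. Approximating these probabilities to within $1/3$ identifies the surviving twin. We can therefore compute the successive moves, and with them an infinite computation of the machine. This is a contradiction. □

### 4.3 Constrained Optimal Stopping

Consider a finite Markov chain $(X_t)$ with rational transition probabilities, a nonnegative rational payoff $r$ on its states, and a rational $\beta\in(0,1)$. Let

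$$V=\sup\Big\{\mathbb E\big[\gamma^\tau r(X_\tau)\mathbf 1_{\tau<\infty}\big]\;:\;\Pr(\tau<\infty)\le\beta\Big\},$$

where $\tau$ ranges over the stopping times of the chain's own filtration.

**Theorem 3 (Constrained stopping).** *For every fixed rational $\gamma\in(0,1)$, it is undecidable whether $V$ exceeds a given rational number. There is also an instance whose supremum is attained, but by no computable stopping time.*

*Proof.* Keep only the nodes and corridors of $\mathcal M_{\mathcal T}$. Start at the root, and send the remaining probability $1/2$ at each node to a sink. Let the payoff be $r$ at nodes and $0$ elsewhere.

The nodes at which a stopping time stops form a plan $H$ with $\mathrm{mass}(H)\le\Pr(\tau<\infty)$. Every plan arises in this way with equality. By (3), the expected payoff is $Z+\mathrm{net}(H)$.

For the two programs above, Lemmas 1 and 2 give $V=Z+\mathrm{val}(\mathcal T)$. They also show that every optimal stopping time yields a regular plan whose run has maximal payoff. The arguments of Sections 4.1 and 4.2 now apply. □

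## 5 The Algorithm for Flat Specifications

This section shows that the problem is solvable without nesting, whatever the number of operators.

### 5.1 Costs and Multipliers

Let $\Phi$ be flat, with operators $\mathbb P_{\ge q_j}(\Psi_j\mathbf{W_c}\Psi_j')$ for $j=1,\dots,k$. Its top-level literals can be checked at $s_0$, so we ignore them.

Extend each state with a record of which path formulas were decided by earlier states. Set $c_j(s)=1$ if formula $j$ is still undecided and $\Psi_j$ fails at $s$, and set $c_j(s)=0$ otherwise. Each $c_j$ equals $1$ at most once along a path. Let $C(\pi)$ be the vector of expected total costs. Then $\pi$ is safe exactly when

$$C(\pi)\le\theta:=(1-q_j)_{j\le k}.$$

Only the distribution of paths matters here. We may therefore use private randomization, including mixtures of policies, since an ordinary policy induces the same distribution (Kuhn 1953). The space of policies is compact, $\mathcal R$ is continuous, and each $C_j$ is lower semicontinuous. Thus an optimal policy exists whenever a safe one does.

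Call a memoryless deterministic policy *stationary*. For $\lambda\in\mathbb R_{\ge0}^k$, let $u_\lambda(s)$ be the least expected total of $\lambda\cdot c$ from $s$. In a finite MDP with nonnegative costs, a stationary policy attains this minimum at all states, and the minimum satisfies the Bellman equation (Puterman 1994, Section 7.3). Hence the *gaps*

$$\Delta_\lambda(s,a)=\lambda\cdot c(s)+\sum_{s'}P(s'|s,a)u_\lambda(s')-u_\lambda(s)$$

are nonnegative, and each state has an action of gap zero. The quantity $\mathbb E_\pi u_\lambda(s_t)$ is bounded by the expected remaining cost, so it tends to zero. Telescoping gives

$$\lambda\cdot C(\pi)=u_\lambda(s_0)+\mathbb E_\pi\sum_{t\ge0}\Delta_\lambda(s_t,a_t).\tag{9}$$

Stationary optimality for every $\lambda\ge0$, together with the separating hyperplane theorem, also gives the following fact.

(∗) From any state, and under any restriction of the action sets, the cost vector of a policy is componentwise at least that of some mixture of stationary policies.

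**Lemma 4 (Multipliers).** *If a safe policy exists, there is $\lambda\ge0$ such that $\mathcal R(\pi)-\lambda\cdot(C(\pi)-\theta)\le\mathrm{OPT}$ for every policy $\pi$.*

*Proof.* By (∗), the feasible cost bounds form an upward-closed polyhedron. On it, the optimal reward $J$ is a bounded, concave and nondecreasing function of the bound. Let $Q$ be the face that contains $\theta$ in its relative interior. Choose $\nu\ge0$ such that $Q$ is the set of minimizers of $y\mapsto\nu\cdot y$ on the polyhedron, allowing $\nu=0$.

By concavity, there is $\mu$ with $J(y)\le\mathrm{OPT}+\mu\cdot(y-\theta)$ on $Q$. If $\nu_j=0$, then $Q$ is closed under increasing coordinate $j$, so $\mu_j\ge0$.

Given $\pi$, let $\pi'$ follow $\pi$ until it first selects an action with $\Delta_\nu>0$. From that step on, $\pi'$ uses actions with $\Delta_\nu=0$ instead. Let $\epsilon$ be the probability of this switch. By (9), we have $C(\pi')\in Q$ and

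$$\nu\cdot(C(\pi)-\theta)\ge\Delta_{\min}\,\epsilon,$$

where $\Delta_{\min}$ is the least positive gap, or $1$ if there is none.

The rewards and costs of $\pi$ and $\pi'$ differ by $O(\epsilon)$, uniformly in $\pi$. Thus, for a constant $N$,

$$\mathcal R(\pi)\le\mathrm{OPT}+\mu\cdot(C(\pi)-\theta)+N\epsilon.$$

Take $\lambda=\mu+M\nu$, with $M\ge N/\Delta_{\min}$ large enough that $\lambda\ge0$. □

### 5.2 The Algorithm

Let $\Pi_T$ be the finite set of deterministic policies that, after each history of $T$ steps, follow some stationary policy. Their rewards and costs are computable rationals. Put $\Gamma=2\max|R|/(1-\gamma)$.

**Algorithm 1 (Optimal control for flat CPCTL).** For $T=0,1,2,\dots$:

1. By linear programming, compute a safe mixture of $\Pi_T$ of maximal reward $V_T$. If there is none, report infeasibility and stop.
2. Return this mixture if some $\lambda\ge0$ satisfies both of the following conditions:
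   - (A) every gap $\Delta_\lambda(s,a)$ is either $0$ or greater than $\gamma^T\Gamma$;
   - (B) $\mathcal R(\pi)-\lambda\cdot(C(\pi)-\theta)\le V_T$ for all $\pi\in\Pi_T$.

Each $u_\lambda(s)$ is a minimum of finitely many rational linear forms in $\lambda$. The test in step 2 is therefore a decidable question of linear arithmetic.

**Theorem 4 (Solvability without nesting).** *For every MDP and flat CPCTL formula, Algorithm 1 terminates. It returns an optimal policy with finite memory and rational probabilities, or correctly reports that no policy is safe.*

*Proof.* By (∗), step 1 detects infeasibility correctly. Assume that a safe policy exists.

Suppose that $\lambda$ and $T$ satisfy (A). Let $h$ be the optimal discounted value when only actions of gap zero are allowed, and put

$$\mathrm{adv}(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)h(s')-h(s).$$

We have $\mathrm{adv}\le\Gamma$ everywhere, and $\mathrm{adv}\le0$ on actions of gap zero. Call an action *tight* if both $\Delta_\lambda$ and $\mathrm{adv}$ vanish on it. Every state has a tight action.

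Given a history of $T$ steps that ends in $s$, the part of $\mathcal R-\lambda\cdot C$ collected from time $T$ on equals

$$\gamma^Th(s)-u_\lambda(s)+\mathbb E\sum_{t\ge T}\big(\gamma^t\mathrm{adv}(s_t,a_t)-\Delta_\lambda(s_t,a_t)\big).\tag{10}$$

By (A), every summand is nonpositive, and it vanishes exactly on tight actions. Backward induction over the first $T$ steps then shows that a member of $\Pi_T$ maximizes $\mathcal R-\lambda\cdot C$ over all policies. If (B) also holds, every safe policy satisfies

$$\mathcal R(\pi)\le\mathcal R(\pi)-\lambda\cdot(C(\pi)-\theta)\le V_T.$$

So the returned mixture is optimal.

For termination, take $\lambda$ from Lemma 4, and take $T$ large enough for (A). An optimal policy $\pi^*$ maximizes $\mathcal R-\lambda\cdot C$. By (10), it almost surely uses only tight actions from time $T$ on.

All policies that use only tight actions have reward $h(s)$ from $s$. By (∗), each continuation of $\pi^*$ at time $T$ can therefore be replaced by a mixture of stationary policies with the same reward and no greater costs. The resulting policy is a mixture of $\Pi_T$. Hence $V_T=\mathrm{OPT}$, and (B) holds by Lemma 4.

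Finally, the mixture can be implemented with finite memory and rational probabilities. It suffices to keep the memory states of its components and the set of components that agree with the actions played so far. □

**Corollary 1 (Dichotomy).** *An algorithm that computes optimal safe policies for all MDPs and all CPCTL formulas of a given shape exists if and only if that shape has no nesting.*

*Proof.* Theorem 4 covers the shapes without nesting. Any other shape has a root with a child. Give these two vertices the operators of $\Phi_{p,q}$, and add all other operators as conjuncts with threshold $0$. The resulting formula is equivalent to $\Phi_{p,q}$, so Theorem 1(ii) applies. □

## 6 Conclusion

Exact optimal control under CPCTL is solvable without nesting and unsolvable as soon as one operator may be nested in another. For nested avoidance, a finite and fully known model can force every optimal policy to be uncomputable. No learning method or shield that executes a computable policy is optimal on such a model.

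These results concern exact optimality, and they do not exclude safe policies whose reward is within a prescribed error of the optimum. They also use the usual semantics, in which inner probabilities are conditioned on states and actions, with no additional random signals. Finally, we proved that $\mathrm{OPT}>v$ is undecidable. Our reduction does not settle whether $\mathrm{OPT}\ge v$ is decidable for $\Phi_{p,q}$.

## References

Bertrand, N.; Ghorpade, P.; Rajasekaran, S.; Rubin, S.; and Vardi, M. Y. 2026. The stochastic target discounted-sum problem. arXiv:2609.03670.

Boker, U., and Hefetz, G. 2023. On the comparison of discounted-sum automata with multiple discount factors. In *FoSSaCS*.

Boker, U.; Henzinger, T. A.; and Otop, J. 2015. The target discounted-sum problem. In *LICS*.

Bordais, B.; Busatto-Gaston, D.; Guha, S.; and Raskin, J.-F. 2022. Strategy synthesis for global window PCTL. arXiv:2204.14107.

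Brázdil, T.; Brožek, V.; Forejt, V.; and Kučera, A. 2006. Stochastic games with branching-time winning objectives. In *LICS*.

Chatterjee, K.; Forejt, V.; and Wojtczak, D. 2013. Multi-objective discounted reward verification in graphs and MDPs. In *LPAR*.

Etessami, K.; Kwiatkowska, M.; Vardi, M. Y.; and Yannakakis, M. 2008. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science* 4(4).

Feinberg, E. A., and Shwartz, A. 1995. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research* 20(2).

Gan, J., and Mandal, D. 2026. Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Hamel-De le Court, E.; Ohlmann, G.; and Belardinelli, F. 2026. SC²: Safe control via shielding for CPCTL specifications. In *KR*.

Kleene, S. C. 1952. *Introduction to Metamathematics*. North-Holland.

Kuhn, H. W. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press.

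Lipton, R. J. 1976. The reachability problem requires exponential space. Technical report, Yale University.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Ohlmann, G.; Hamel-De le Court, E.; and Belardinelli, F. 2025. Synthesis of safety specifications for probabilistic systems. arXiv:2511.16579.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2022. Efficient algorithms for planning with participation constraints. arXiv:2205.07767.
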